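# Gaussian Markov Processes with Stationary Increments: A Classification without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

## *Abstract*

This paper classifies the zero-mean Gaussian Markov processes with stationary increments that start at zero, in every finite dimension and on every interval $[0,\Delta)$. The covariance is not assumed to be continuous, measurable, symmetric, or nondegenerate. Each such process is assembled from independent components of four types: Fendick's scalar process, a rotating planar bridge, random circles, and random additive functions. For real-valued processes we also remove the assumption on the initial state, which unites Fendick's theorem with Doob's characterization of the Ornstein–Uhlenbeck process. As an application, we derive the conditional transient distribution of a finite-buffer queue whose input is continuous, has positive volatility, and has no rotating or circular component.

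# 1 Introduction

A model for cumulative supply or demand is easiest to use when it is Gaussian, Markov, and has stationary increments. Covariances then determine its law, its present state summarizes its history, and the law of its increments does not depend on when observation begins. Fendick [1] called such a model a Gaussian Markov Stationary Increment (GMSI) process. His Theorem 1 characterizes the real, continuous, zero-mean GMSI processes that start at zero and have a twice continuously differentiable covariance. Their covariance is $s(\theta-\tau t)$ for $s\le t$.

Smoothness of a covariance is hard to justify from the description of a system. Applications also involve several dependent sources, some of which may carry no noise. In this paper, we determine what the three defining properties imply without such side conditions.

## 1.1 Discussion of Results

Theorem 1, the main result, lists all zero-mean GMSI processes in $\mathbb R^d$ that start at zero. Each splits into two independent parts. One part is perfectly predictable and depends on finitely many random variables. The other automatically has nondegenerate noise and a covariance that is analytic on $s\le t$. After a linear change of coordinates, this second part is governed by a single *normal* matrix. Real eigenvalues give the process of [1]. Non-real eigenvalues give planar processes that rotate and have a finite lifetime.

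Theorem 2 lists all real zero-mean GMSI processes with an arbitrary initial state, again with no regularity assumption. Vector processes with a random initial state are not treated.

Section 3 examines the rotating process, and Section 4 derives closure properties. Section 5 extends the queueing formula of [1] to finite buffers, for continuous inputs with positive volatility and without rotating or circular components.

## 1.2 Related Work

The closest results are Fendick's multivariate extensions of [1]. The preprint [2] asserts that, under smoothness and nonsingularity conditions, the covariance must be $s(\Theta-t\Lambda)$ for symmetric matrices $\Theta$ and $\Lambda$. Section 3 gives a counterexample. The later article [3] characterizes processes that start at zero and whose covariance kernel is assumed to be both smooth and symmetric. Theorem 1 removes both assumptions and identifies every process that they exclude.

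Doob characterized stationary Gaussian Markov processes in one dimension [4]. In several dimensions [5], he also separated out deterministic components. Bauer and Gerhold [6] classify self-similar Gaussian Markov processes, and discontinuous solutions of Cauchy's equation arise there as they do here.

Two classical ideas enter the proof of Theorem 1. Step 3 adapts the estimates for basic sequences of Gurarii and Gurarii [7] and James [8]. Step 4 uses the principle that a finite-dimensional space of translates consists of exponential polynomials; see Anselone and Korevaar [9]. The stochastic-area weight in Section 3 is of a kind familiar from reciprocal diffusions in a magnetic field; see Levy and Krener [10]. Section 5 combines the duality between reflection and absorption (Siegmund [11]) with repeated reflection (Doob [12]).

# 2 Gaussian Markov Processes with Stationary Increments

Let $X$ be a zero-mean Gaussian process in $\mathbb R^d$ on $[0,\Delta)$, where $0<\Delta\le\infty$. Write
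$$X(s,t)\equiv X(t)-X(s),\qquad R(t,s)\equiv E[X(t)X(s)^T],\qquad V(t)\equiv R(t,t).$$
The increments are *stationary* if, for each $0\le h<\Delta$, the processes $X(h,h+\cdot)$ and $X(0,\cdot)$ on $[0,\Delta-h)$ have the same finite-dimensional distributions. We call $X$ a *GMSI process* if it has stationary increments and is Markov with respect to its own history. The term implies no regularity here.

A function $A$ is *additive* if $A(s+t)=A(s)+A(t)$. An additive function on $[0,\Delta)$ extends additively to $\mathbb R$. It is linear if it is measurable, or if it is real-valued and of one sign on an interval. A *character* is a homomorphism from $\mathbb R$ to the unit circle, and the measurable characters are the functions $e^{i\nu t}$. Assuming zero mean loses nothing, since the admissible means are exactly the sums of a constant and an additive function.

We identify $\mathbb R^2$ with $\mathbb C$, and a complex number with the real $2\times2$ matrix that multiplies by it. For $m=\mu+i\omega$, let
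$$\psi_m(t)\equiv\frac{\sin\omega t}{\omega},\qquad \varphi_m(t)\equiv\cos\omega t+\mu\psi_m(t),$$
with $\psi_m(t)=t$ when $\omega=0$. The first positive zero of $\varphi_m$ is
$$T_m=\begin{cases}\infty,&m\ge0,\\ 1/|m|,&m<0,\\ (\pi-|\arg m|)/|\omega|,&m\notin\mathbb R,\end{cases}$$
where $|\arg m|<\pi$. Since $(\psi_m/\varphi_m)'=\varphi_m^{-2}$, we can define the Gaussian Markov process
$$Y_m(t)\equiv e^{i\omega t}\varphi_m(t)\,B\!\left(\frac{\psi_m(t)}{\varphi_m(t)}\right)\quad\text{for }0\le t<T_m. \tag{2.1}$$
Here $B$ is a standard Brownian motion, real if $m$ is real and planar otherwise. For real $m$, this is the $(1,-m)$ GMSI process of [1]. For non-real $m$, we call it a *rotating bridge*.

Let $\Gamma_m(u)$ equal $me^{2i\omega u}$ for $u\ge0$ and $\bar me^{2i\omega u}$ for $u<0$. For all $0\le s\le t$,
$$e^{i\omega(t-s)}\varphi_m(t)\psi_m(s)=s+\int_0^t\!\!\int_0^s\Gamma_m(u-v)\,dv\,du. \tag{2.2}$$
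Indeed, both sides vanish at $s=0$. Since $e^{i\omega t}\varphi_m(t)=1+m\int_0^te^{2i\omega u}du$, the $s$-derivative of the left side is
$$e^{-2i\omega s}+m\int_{-s}^{t-s}e^{2i\omega u}du=1+\int_{-s}^{t-s}\Gamma_m(u)\,du,$$
which is that of the right side. For $t<T_m$, the left side of (2.2) is $E[Y_m(t)Y_m(s)^T]$. The right side therefore shows that $Y_m$ has stationary increments.

*Theorem 1: A zero-mean Gaussian process $\{X(t):0\le t<\Delta\}$ in $\mathbb R^d$ with $X(0)=0$ is a GMSI process if and only if it has the finite-dimensional distributions of*
$$\sum_{j=1}^pL_jY_{m_j}(t)+\sum_{k=1}^qC_k\big(\chi_k(t)-1\big)\zeta_k+A(t)\xi. \tag{2.3}$$
*Here the $\zeta_k\in\mathbb R^2$ and $\xi\in\mathbb R^n$ are standard Gaussian vectors, and the $Y_{m_j}$, the $\zeta_k$, and $\xi$ are mutually independent. The $L_j$ and $C_k$ are constant real matrices, the $\chi_k$ are characters, and $A$ is an additive $d\times n$ matrix function. Any of $p,q,n$ may be zero. These objects satisfy:*

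*i. $\Delta\le T_{m_j}$ for every $j$.*

*ii. $\chi_k(t)\ne1$ for every $k$ and $0<t<\Delta$.*

*iii. The columns of $[L_1,\dots,L_p,C_1,\dots,C_q,A(t)]$ are linearly independent for each $0<t<\Delta$.*

Proof of Theorem 1:

Suppose that $X$ is given by (2.3), and let $Y$ collect the $Y_{m_j}$. The summands are independent and have stationary increments. For the middle ones, this follows from the rotation invariance of $\zeta_k$. For each $t>0$, (ii) and (iii) make $X(t)$ an injective linear image of the Markov state $(Y(t),\zeta_1,\dots,\zeta_q,\xi)$. Hence $X$ is Markov.

Conversely, let $X$ be a GMSI process with $X(0)=0$. For $0\le a<b<\Delta$, let $H(a,b)$ be the closed span in $L^2$ of the coordinates of all $X(s,t)$ with $a\le s\le t\le b$. Let $N(a,b)$ be the span of the $d$ coordinates of $X(a,b)$. Whenever $b+h<\Delta$, the rule $U_hX(s,t)=X(s+h,t+h)$ defines a unitary map from $H(a,b)$ onto $H(a+h,b+h)$.

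The Markov property says that the projection of $H(b,c)$ onto $H(0,b)$ lies in $N(0,b)$. After a shift, the projection of $H(b,c)$ onto $H(a,b)$ lies in $N(a,b)$. In particular,
$$H(a,b)\cap H(b,c)\subset N(a,b)\quad\text{for }0\le a<b<c<\Delta. \tag{2.4}$$

*Step 1: Removing the predictable part.* Let $F$ be the subspace of those $x\in\mathbb R^d$ for which $x\cdot X$ spans a finite-dimensional space on some interval $[0,\varepsilon]$. For $x\in F$, let $H_x(a,b)$ be the span of the increments of $x\cdot X$ within $[a,b]$.

The dimension of $H_x(a,b)$ is a nondecreasing function of $b-a$ and is finite for small lengths. It is therefore constant for all sufficiently small lengths. Two short intervals with overlapping interiors thus have the same space, namely that of their intersection. By chaining, all short intervals have the same space $D_x$. Every increment is a sum of short ones, so $H_x(a,b)=D_x$ for all $a<b$.

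Let $D$ be the sum of the $D_x$. Then $U_hD=D$, and $D\subset H(a,b)$ for all $a<b$. By (2.4),
$$D\subset N(0,t)\quad\text{for }0<t<\Delta, \tag{2.5}$$
so $D$ is finite-dimensional.

Let $P$ be the orthogonal projection onto $D$, and put $\tilde X\equiv X-PX$. This process is independent of $D$. It has stationary increments because $P$ commutes with the shifts. Each of $H(a,b)$ and $N(0,b)$ is the orthogonal sum of $D$ and the corresponding space for $\tilde X$, so $\tilde X$ is Markov.

The process $\tilde X$ takes values in $F^\perp$. For nonzero $x\in F^\perp$, the process $x\cdot\tilde X$ spans an infinite-dimensional space on every $[0,\varepsilon]$. We call a process *free* if every nonzero linear functional on its state space has this property. In Steps 2–5 we write $X$ for the free process $\tilde X$, in coordinates on $F^\perp$. Those steps are unnecessary if $F^\perp=\{0\}$.

*Step 2: The past and future of a free process intersect trivially.* Let $\eta\in H(0,b)\cap H(b,c)$, and choose $\varepsilon>0$ with $c+2\varepsilon<\Delta$. For every $a\in[0,\varepsilon]$, the variable $U_\varepsilon\eta$ lies in $H(a,b+\varepsilon)\cap H(b+\varepsilon,c+\varepsilon)$. By (2.4), there is a vector $g(a)$ with
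$$U_\varepsilon\eta=g(a)\cdot X(a,b+\varepsilon).$$
Put $x=g(0)$. Subtracting two of these representations gives
$$x\cdot X(0,a)=(g(a)-x)\cdot X(a,b+\varepsilon)\in H(a,b+\varepsilon).$$
Applying $U_{\varepsilon-a}$, we find that $x\cdot X(\varepsilon-a,\varepsilon)\in H(\varepsilon,b+2\varepsilon)$. This variable also lies in $H(0,\varepsilon)$, and hence in $N(0,\varepsilon)$. As $a$ was arbitrary, $x\cdot X$ spans a finite-dimensional space on $[0,\varepsilon]$. Thus $x=0$ and $\eta=0$.

It follows that $V(t)$ is invertible for $t>0$. Indeed, if $x\cdot X(t)=0$, then $x\cdot X(s)=-x\cdot X(s,t)$ lies in $H(0,s)\cap H(s,t)=\{0\}$ for all $0<s<t$, so $x=0$.

*Step 3: A free process is mean-square continuous.* Fix $b$ with $0<2b<\Delta$. Let $\kappa$ be the norm of the projection onto $H(b,2b)$, restricted to $N(0,b)$. That space is finite-dimensional, so Step 2 gives $\kappa<1$.

For $\eta\in H(0,b)$ and $\zeta\in H(b,2b)$, the Markov property lets us replace $\eta$ in $\langle\eta,\zeta\rangle$ by its projection onto $N(0,b)$. Hence
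$$|\langle\eta,\zeta\rangle|\le\kappa\|\eta\|\|\zeta\|. \tag{2.6}$$
By a shift, (2.6) also holds for $\eta\in H(0,t)$ and $\zeta\in H(t,b)$ when $0<t<b$. It implies
$$(1-\kappa)(\|\eta\|^2+\|\zeta\|^2)\le\|\eta+\zeta\|^2\le(1+\kappa)(\|\eta\|^2+\|\zeta\|^2). \tag{2.7}$$

Fix $x\ne0$ and $0<h\le b$. Let $\ell=2^k$ be the largest power of two with $\ell h\le b$. The variables $\eta_j\equiv x\cdot X((j-1)h,jh)$, $1\le j\le\ell$, have a common norm $\sigma>0$. Two applications of (2.7) give
$$\Big\|\sum_ic_i\eta_i\Big\|\ge(1-\kappa)\sigma|c_j|\quad\text{for each }j.$$
Their Gram matrix $G$ is therefore invertible, and the dual basis in their span satisfies $\|\eta_j^*\|\le1/((1-\kappa)\sigma)$.

Split the indices into an initial and a final segment. Let $S$ be diagonal with entries $+1$ on the first segment and $-1$ on the second. Inequality (2.6) for the two spans is equivalent to $(1-\kappa)SGS\le(1+\kappa)G$. Inverting and then conjugating by $S$ gives the same inequality for $G^{-1}$, the Gram matrix of the dual basis. So (2.7) also holds across every such split of the dual basis. Halving the index set $k$ times yields
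$$\Big\|\sum_j\eta_j^*\Big\|^2\le\frac{(1+\kappa)^k\ell}{(1-\kappa)^2\sigma^2}.$$
Now $\ell=\langle x\cdot X(\ell h),\sum_j\eta_j^*\rangle$, and (2.7) gives $\|x\cdot X(\ell h)\|^2\le\|x\cdot X(b)\|^2/(1-\kappa)$. By the Cauchy–Schwarz inequality,
$$\|x\cdot X(h)\|^2=\sigma^2\le\left(\frac{1+\kappa}2\right)^k\frac{\|x\cdot X(b)\|^2}{(1-\kappa)^3}.$$
The right side tends to zero with $h$. Since the increments are stationary, $X$ is mean-square continuous and $R$ is continuous.

*Step 4: The covariance is analytic and the noise is nondegenerate.* By stationarity of increments, the distribution $\partial_t\partial_sR$ on $(0,\Delta)^2$ is invariant under diagonal translations. It thus has the form $\Gamma(t-s)$ for a matrix-valued distribution $\Gamma$.

Put $\Psi_b(t)\equiv R(t,b)V(b)^{-1}$. The Markov property gives $R(t,s)=\Psi_b(t)R(b,s)$ for $s\le b\le t$. As distributions, therefore,
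$$\Gamma(t-s)=\Psi_b'(t)\,\partial_sR(b,s)\quad\text{on }0<s<b<t<\Delta. \tag{2.8}$$
Pair (2.8) in $s$ with a test function. The result lies in the space of distributions $\Psi_b'K$ on $(b,\Delta)$, where $K$ ranges over constant matrices. This space is finite-dimensional and hence closed. Letting the test function approach derivatives of the point mass at $b/2$, we see that it contains every derivative of $\Gamma(\cdot-b/2)$.

Consequently, $\Gamma$ satisfies a nontrivial scalar linear differential equation with constant coefficients on $(b/2,\Delta-b/2)$. It agrees there with an entire function. Letting $b\downarrow0$ shows that it agrees with one entire function on $(0,\Delta)$.

From now on, $\Gamma(u)$ denotes that function for $u\ge0$, and $\Gamma(-u)\equiv\Gamma(u)^T$ for $u>0$. By continuity of $R$,
$$E[X(s,t)X(s)^T]=\int_s^t\!\!\int_0^s\Gamma(u-v)\,dv\,du.$$
It follows that $V(t)-\int_0^t\int_0^t\Gamma(u-v)\,dv\,du$ is additive and continuous. It equals $t\Sigma$, where $\Sigma=\lim_{t\downarrow0}V(t)/t$ is positive semidefinite. Thus
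$$R(t,s)=s\Sigma+\int_0^t\!\!\int_0^s\Gamma(u-v)\,dv\,du\quad\text{for }s\le t. \tag{2.9}$$

Suppose that $\Sigma x=0$. The covariance of $x\cdot X$ is then the double integral of the continuous function $x^T\Gamma(|u-v|)x$, so $x\cdot X$ is mean-square differentiable. Its derivative at any $t>0$ is a limit of both left and right difference quotients, and so vanishes by Step 2. Hence $x\cdot X\equiv0$ and $x=0$. Thus $\Sigma$ is invertible. Replacing $X$ by $\Sigma^{-1/2}X$, we assume that $\Sigma=I$.

*Step 5: The matrix $M\equiv\Gamma(0)$ is normal.* By (2.9), $\partial_sR(b,s)=\Pi(b-s,s)$, where
$$\Pi(r,s)\equiv I+\int_0^r\Gamma(u)\,du+\int_0^s\Gamma(u)^Tdu.$$
Fix $0<v<\Delta$. For small $r,s>0$, the matrix $\Pi(r,s)$ is invertible, and (2.8) gives
$$\Gamma(v+r)\Pi(r,s)^{-1}=\Psi_{r+s}'(v+r+s).$$
The left side is smooth and depends on $(r,s)$ only through $r+s$. Applying $\partial_r-\partial_s$, we obtain
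$$\Gamma'(v+r)=\Gamma(v+r)\,\Pi(r,s)^{-1}\big(\Gamma(r)-\Gamma(s)^T\big). \tag{2.10}$$
Both sides are smooth up to $r=0$ and $s=0$.

Put $J\equiv M-M^T$. At $r=s=0$, (2.10) reads $\Gamma'(v)=\Gamma(v)J$, so $\Gamma(v)=Me^{vJ}$. Next set $r=0$ and differentiate (2.10) in $s$ at zero. The result is
$$Me^{vJ}\Omega=0,\qquad\text{where }\ \Omega\equiv JM^T-M^TJ=MM^T-M^TM.$$
Hence $M\Omega=0$ and $MJ\Omega=0$, which together give $MM^T\Omega=0$. Then $\Omega^2=MM^T\Omega-M^TM\Omega=0$. Since $\Omega$ is symmetric, $\Omega=0$.

An orthogonal change of coordinates now makes $M$ block diagonal, each block being a real number or a non-real complex number $m_j$. By (2.9), $R$ is block diagonal with blocks given by (2.2). Invertibility of $V(t)$ forces $\varphi_{m_j}(t)\neq0$ on $(0,\Delta)$, which is (i). Therefore $\tilde X=LY$, where $Y$ consists of independent processes $Y_{m_j}$ and $L=[L_1,\dots,L_p]$ is injective.

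*Step 6: Identifying the predictable part.* We return to the original $X$. Let the coordinates of $\eta$ form an orthonormal basis of $D$, and write $U_h\eta=O(h)\eta$. The matrices $O(h)$ are orthogonal and satisfy $O(s+t)=O(t)O(s)$ for $s+t<\Delta$. They extend to a homomorphism on $\mathbb R$ through $O(t)=O(t/\ell)^\ell$ for large $\ell$ and $O(-t)=O(t)^T$.

These matrices commute, and each is the square of another. We can therefore choose the basis so that
$$O(t)=\chi_1(t)\oplus\dots\oplus\chi_q(t)\oplus I_n$$
for nontrivial characters $\chi_k$. Write $\eta=(\zeta_1,\dots,\zeta_q,\xi)$ accordingly.

Let $PX(t)=W(t)\eta$. Since $P$ commutes with the shifts,
$$W(s+t)=W(s)+W(t)O(s)\quad\text{for }s+t<\Delta.$$
The block $A$ of $W$ that multiplies $\xi$ is thus additive. Exchanging $s$ and $t$ shows that the block $W_k$ multiplying $\zeta_k$ satisfies
$$W_k(t)(\chi_k(s)-1)=W_k(s)(\chi_k(t)-1).$$
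There are arbitrarily small $s$ with $\chi_k(s)\ne1$. Hence $W_k(t)=C_k(\chi_k(t)-1)$ for a constant matrix $C_k$. This proves (2.3).

Finally, fix $t>0$. By (2.5), $\eta=KX(t)=KLY(t)+KW(t)\eta$ for some matrix $K$. The vector $(Y(t),\eta)$ has nonsingular covariance, so $KL=0$ and $KW(t)=I$. Since $L$ is injective, so is $[L,W(t)]$. This gives (ii) and (iii). ■

For $d=1$, Theorem 1 leaves two nonzero possibilities. Either $R(t,s)=s(\theta-\tau t)$ with $\theta>0$ and $\tau\le\theta/\Delta$, or $X(t)=A(t)\xi$ with $A$ additive and nonzero on $(0,\Delta)$. The conclusion of Theorem 1 of [1] therefore holds without continuity or smoothness, unless all values of the process are multiples of one random variable.

*Corollary 1: Let $X$ be a GMSI process with $X(0)=0$, and suppose that $R(\cdot,s)$ is Lebesgue measurable for one $s\in(0,\Delta)$. Then (2.3) holds with $A(t)=tA(1)$ and $\chi_k(t)=e^{i\nu_kt}$, where $0<|\nu_k|\le2\pi/\Delta$. In particular, $X$ has a continuous version. If also $\Delta=\infty$, then $X$ has the law of a possibly degenerate Brownian motion with an independent Gaussian drift vector.*

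Proof of Corollary 1: Writing $\eta=KX(s)$ as in Step 6, we see that $W(t)=R(t,s)K^T$ is measurable. So are $A$ and, since $C_k$ is injective, $\chi_k$. The bound on $\nu_k$ is (ii). When $\Delta=\infty$, (i) and (ii) force $q=0$ and $m_j\ge0$. For $m\geq 0$, $Y_m$ has covariance $s+mst$, which is that of a Brownian motion with an independent $N(0,m)$ drift. ■

We next allow an arbitrary initial state in one dimension. It may be correlated with the increments.

*Theorem 2: A real, zero-mean Gaussian process on $[0,\Delta)$ with covariance $r(s,t)$, $s\le t$, is a GMSI process if and only if one of the following holds.*

*a. $r(s,t)=(\alpha_0+\alpha_1s)(\beta_0+\beta_1t)$, where both factors are positive on $(0,\Delta)$ and $\alpha_1\beta_0>\alpha_0\beta_1$.*

*b. $X$ has the law of $\sigma\xi+\sqrt\theta\,(B(t)-B(t_0))$, where $\sigma,\theta\ge0$, $t_0\in[0,\Delta]$ is finite, and $\xi$ is standard normal and independent of the Brownian motion $B$.*

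*c. $r(t,t)=\sigma^2>0$ and $r(s,t)=\sigma^2e^{-\nu(t-s)}$ for $s<t$, where $0<\nu\le\infty$.*

*d. $X$ has the law of $(\alpha+A(t))\xi$, where $\xi$ is standard normal, $A$ is additive, and $\alpha+A(t)\ne0$ on $(0,\Delta)$.*

Proof of Theorem 2:

In (a), $X$ has the law of $(\beta_0+\beta_1t)B\big((\alpha_0+\alpha_1t)/(\beta_0+\beta_1t)\big)$ and is Markov. An increment of length $u$ has variance $(\alpha_1\beta_0-\alpha_0\beta_1)u+\alpha_1\beta_1u^2$. In (b), the parts of $X$ on the two sides of $t_0$ are Markov and conditionally independent given the state at $t_0$, and the increments are Brownian. Sufficiency in (c) and (d) is immediate.

For necessity, let $v(t)\equiv r(t,t)$ and $\gamma(u)\equiv E[X(t,t+u)^2]$. Adjacent increments of lengths $s$ and $u$ have covariance
$$k(s,u)\equiv\tfrac12\big(\gamma(s+u)-\gamma(s)-\gamma(u)\big).$$
For $0<b<\Delta$ and $(s,u)\in[0,b]\times[0,\Delta-b)$, the Markov property gives
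$$v(b)\,k(s,u)=E[X(b-s,b)X(b)]\;E[X(b)X(b,b+u)], \tag{2.11}$$
and it gives $k(s,u)=0$ if $v(b)=0$. So $k$ has rank at most one on each such rectangle.

*Case 1: $k$ vanishes on some square $[0,\varepsilon]^2$.* Near zero, $\gamma$ is additive and nonnegative, so it equals $\theta t$ there. Suppose that $e(t)\equiv\gamma(t)-\theta t$ is not identically zero, and let $t^*\equiv\inf\{t:e(t)\ne0\}>0$.

Choose $0<\delta<t^*/3$ with $t^*+3\delta<\Delta$, and choose $t_1\in[t^*,t^*+\delta)$ with $e(t_1)\neq0$. On the two points $t_1/2\pm\delta$, the matrix of $2k$ has one zero diagonal entry and both off-diagonal entries equal to $e(t_1)$. This contradicts the rank bound. Hence $\gamma(t)=\theta t$ throughout. If $\theta=0$, then $X$ is constant in time and (b) holds.

If $\theta>0$, let $g(t)\equiv E[X(0)X(0,t)]$, which is continuous. Equation (2.11) becomes
$$\big(g(b)-g(s)+\theta(b-s)\big)\big(g(t)-g(b)\big)=0\quad\text{for }s\le b\le t.$$
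For each $b$, either $g(s)=-\theta s$ on $[0,b]$ or $g$ is constant on $[b,\Delta)$. Thus $g(t)=-\theta\min(t,t_0)$ for some $t_0\in[0,\Delta]$. The Cauchy–Schwarz inequality gives $\theta t_0\le v(0)$. Since $r(s,t)=v(0)+g(s)+g(t)+\theta s$, (b) holds with $\sigma^2=v(0)-\theta t_0$.

*Case 2: $k$ vanishes on no such square.* On a small square, $k$ is symmetric and of rank one. So $k(s,u)=\kappa p(s)p(u)$ there, where $\kappa=\pm1$ and $p$ is nonzero at arbitrarily small points. For any $s<\Delta$, define $p(s)\equiv k(s,w)/(\kappa p(w))$ using a small $w$ with $p(w)\neq0$. The vanishing of $2\times2$ minors shows that this does not depend on $w$, and that the factorization holds whenever $s+u<\Delta$.

Put $\hat p(u,w)\equiv p(u+w)-p(u)-p(w)$. The identity $k(s,u+w)-k(s,u)=k(s+u,w)-k(u,w)$ gives $p(s)\hat p(u,w)=p(w)\hat p(s,u)$. Applying this twice, with $s$ small and $p(s)\ne0$, gives $\hat p(u,w)=p(u)p(w)\hat p(s,s)/p(s)^2$. Thus $\hat p(u,w)=-\lambda p(u)p(w)$ for a constant $\lambda$. With $T\equiv1-\lambda p$, we have
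$$p(u+w)-p(u)=T(u)p(w),\qquad T(u+w)=T(u)T(w).$$

For $0<b<\Delta$, we now have $v(b)>0$. By (2.11), there are numbers $f(b)$ and $g(b)$ with
$$E[X(b-s,b)X(b)]=f(b)p(s),\quad E[X(b)X(b,b+u)]=g(b)p(u),\quad v(b)=\kappa f(b)g(b).$$
Take the covariance of $X(b+u)=X(b)+X(b,b+u)$ with $X(b-s,b)$, with $X(b+u,b+u+w)$, and with $X(b,b+u)$. This yields, in turn,
$$\begin{aligned}T(u)f(b+u)&=f(b)+\kappa p(u),\\ g(b+u)&=T(u)g(b)+\kappa p(u),\\ \gamma(u)&=\big(f(b+u)-g(b)\big)p(u).\end{aligned} \tag{2.12}$$
The whole covariance is recovered from $r(s,t)=v(t)-f(t)p(t-s)$ and $v(0)=\gamma(t)+2r(0,t)-v(t)$, where $t>0$.

Suppose that $\lambda=0$. Then $p$ is additive, $f=f_0+\kappa p$, $g=g_0+\kappa p$, and $r(s,t)=\kappa g(s)f(t)$ for all $0\le s\le t$. If $f_0=g_0$, then $\kappa=1$ and (d) holds. Otherwise $(f_0-g_0)p(u)=\lim_{n\to\infty} n\gamma(u/n)\ge0$. So $p(u)=cu$ with $c(f_0-g_0)>0$. This gives (a), after changing the signs of both factors if necessary.

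Suppose that $\lambda\ne0$, and put $\mu\equiv\kappa/\lambda$. By (2.12),
$$T(u)\big(f(b+u)+\mu\big)=f(b)+\mu,\qquad g(b+u)-\mu=T(u)\big(g(b)-\mu\big).$$
The multiplicative function $T$ is either identically zero or everywhere positive on $(0,\Delta)$. If it is zero, then $f=-\mu$ and $g=\mu$.

If it is positive, then $f=-\mu+f_0/T$ and $g=\mu+g_0T$ for constants $f_0,g_0$. Fix $u$ with $p(u)\ne0$. By (2.12), $f_0/(T(b)T(u))-g_0T(b)$ does not depend on $b$. Since $T(b/n)=T(b)^{1/n}$, the function $T$ takes infinitely many values near zero, so $f_0=g_0=0$.

In both cases $v$ is constant and $r(s,t)=vT(t-s)$. Then $T\le1$, so $-\log T$ is linear or identically infinite on $(0,\Delta)$. This is (c). ■

# 3 An Example

Take $m=i$ in (2.1), so that $T_m=\pi/2$. The planar process $Y_i(t)=e^{it}\cos t\,B(\tan t)$ has covariance
$$R(t,s)=\sin s\,\cos t\begin{pmatrix}\cos(t-s)&-\sin(t-s)\\ \sin(t-s)&\cos(t-s)\end{pmatrix}\quad\text{for }s\le t. \tag{3.1}$$
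It solves $dY=(i-\tan t)Y\,dt+dW$ for a planar Brownian motion $W$.

On $[0,1)$, the coefficients of this equation are bounded and nonsingular. The kernel is analytic on $s\le t$, and $V'(0)=I$. The process is Markov with stationary increments, but (3.1) is not of the form $s(\Theta-t\Lambda)$. Thus Corollaries 3 and 4 and Theorem 2 of [2] need a further hypothesis, such as the symmetry assumed in [3]. Equation (3.4) of [2] treats a cross-covariance matrix as symmetric, and (3.1) is not.

A general rotating bridge has drift $(i\omega+\varphi_m'/\varphi_m)Y_m$. Since $\varphi_m''=-\omega^2\varphi_m$, Girsanov's theorem and Itô's formula give its density with respect to planar Wiener measure on $[0,T]$, $T<T_m$, as
$$\frac1{\varphi_m(T)}\exp\left(\omega\int_0^T(x_1\,dx_2-x_2\,dx_1)+\frac{\varphi_m'(T)}{2\varphi_m(T)}|x(T)|^2\right).$$
It is Brownian motion reweighted by its endpoint and by its Lévy area. The area term has no counterpart in one dimension.

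# 4 Closure Properties of GMSI Processes

In this section, $X$ is a zero-mean GMSI process with $X(0)=0$. The first proposition concerns the reversal of increments. It differs from the usual reversal of a Markov process because the random endpoint is subtracted.

*Proposition 1: For $0<T<\Delta$, the process $X(T)-X(T-t)$ is a GMSI process on $[0,T)$.*

Proof of Proposition 1: By (2.2), the operation turns $Y_m$ into a process with the law of $Y_{\bar m}$. It replaces $\chi_k$ by $\bar\chi_k$ and $\zeta_k$ by $-\chi_k(T)\zeta_k$, and it leaves $A(t)\xi$ unchanged. Conditions (i)–(iii) are preserved. ■

Superpositions of independent scalar GMSI processes with smooth covariance are Markov [1]. The next proposition shows how far this property extends.

*Proposition 2: If $R$ is continuous, the following are equivalent.*

*a. $x\cdot X$ is Markov for every $x\in\mathbb R^d$.*

*b. In (2.3), every $m_j$ is real and $q=0$.*

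*c. For some symmetric matrices $\Theta$ and $\Lambda$,*
$$R(t,s)=s(\Theta-t\Lambda)\quad\text{for }s\le t. \tag{4.1}$$
*All three hold when $\Delta=\infty$.*

Proof of Proposition 2: Under (a), Corollary 1 with $d=1$ shows that the variance of each $x\cdot X(t)$ is a polynomial in $t$. By Corollary 1 and (iii), every coordinate of each $Y_{m_j}$ and each $(\chi_k-1)\zeta_k$ has the form $x\cdot X$. For a rotating bridge or a circle, that variance is a nonconstant trigonometric polynomial. Hence (b) holds.

Statement (b) gives (c) directly. Under (c), $x\cdot X$ has covariance $s(\theta-\tau t)$ with $\theta-\tau t\ge0$ on $[0,\Delta)$. It is then a multiple of a real $Y_m$ or of $t\xi$, and so is Markov. The last assertion follows from Corollary 1. ■

Under (4.1), conditioning works as in [1–3]. We have $E[X(u,u+h)X(u)^T]=-uh\Lambda$. By Gaussian regression and the Markov property, given the history of $X$ on $[0,u]$, the process $h\mapsto X(u,u+h)$ has mean $-h\Lambda(\Theta-u\Lambda)^+X(u)$. Its covariance is (4.1) with $\Lambda$ replaced by
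$$\Lambda_u\equiv\Lambda+u\Lambda(\Theta-u\Lambda)^+\Lambda, \tag{4.2}$$
where $+$ denotes the Moore–Penrose inverse.

# 5 Queues Driven By GMSI Processes

Let $X$ be a continuous GMSI process satisfying (4.1). By Corollary 1, this covers every zero-mean GMSI process on the half-line that starts at zero and has measurable covariance. Let the net input be $Z(t)\equiv\rho t+x\cdot X(t)$, and assume that $\theta\equiv x^T\Theta x>0$.

The content of a queue with buffer size $K$ is
$$Q(t)=Q(0)+Z(t)+L(t)-U(t)\in[0,K],$$
where $Q(0)\in[0,K]$ is constant. The processes $L$ and $U$ are continuous, nondecreasing, and zero at time zero. They increase only when $Q=0$ and $Q=K$, respectively; see Harrison [13].

Fix $0\le u<u+h<\Delta$, and put
$$v\equiv Q(u),\qquad \mu\equiv\rho-x^T\Lambda(\Theta-u\Lambda)^+X(u),\qquad\tau\equiv x^T\Lambda_ux.$$
The conditional variance $h(\theta-\tau h)$ is nonnegative for all $0<h<\Delta-u$. Since $\theta>0$, it is positive there. Let $\Phi$ denote the standard normal distribution function.

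*Theorem 3: Under these assumptions, for $0<q<K$,*
$$\begin{aligned}P\big(Q(u+h)\le q\mid X(t),\,t\le u\big)={}&\sum_{n\ge0}\big[G_+(nK)-G_+(q+nK)\big]\\&+\sum_{n\ge1}\big[G_-(q-nK)-G_-(-nK)\big],\end{aligned} \tag{5.1}$$
*where*
$$G_\pm(y)\equiv e^{2y(\theta\mu-\tau y)/\theta^2}\,\Phi\!\left(\pm\frac{q-v-\mu h-2y(1-\tau h/\theta)}{\sqrt{h(\theta-\tau h)}}\right).$$

Proof of Theorem 3:

All probabilities are conditional on the history. Let $Z^*(s)\equiv Z(u+h)-Z(u+h-s)$ for $0\le s\le h$, and let $z\equiv Z^*(h)$. Let $E_q$ be the event that either $Z^*$ reaches $q-K$ before $q$, or it reaches neither level and $z\le q-v$.

On $E_q$, let $s$ be the hitting time of $q-K$ in the first case and $h$ in the second. If $Q$ has no zero in $[u+h-s,u+h]$, then $Q(u+h)\le Q(u+h-s)+Z^*(s)\le q$. If its last zero there is at $u+h-s'$, then $Q(u+h)\le Z^*(s')\le q$. Exchanging the two barriers shows that $Q(u+h)\ge q$ off $E_q$. Hence
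$$P(Q(u+h)<q)\le P(E_q)\le P(Q(u+h)\le q).$$
It suffices to show that $P(E_q)$ equals the right side of (5.1) and is continuous in $q$.

By Section 4, $z$ is normal with mean $\mu h$ and variance $h(\theta-\tau h)$. Given $z$, the process $Z^*$ is a Brownian bridge from $0$ to $z$ with variance parameter $\theta$. Put $e(y)\equiv\exp(-2y(y-z)/(\theta h))$.

For $z\le q$, let $p_j$ be the probability that this bridge contains $j$ alternating visits to the two levels, the last of the $j$ being to $q$. Repeated reflection gives $p_{2n+1}=e(q+nK)$ and $p_{2n}=e(nK)$. The probability of reaching $q$ first is $p_1-p_2+p_3-\cdots$. The corresponding calculation for the lower level applies when $z\ge q-K$. Therefore
$$P(E_q\mid z)=\begin{cases}\sum_{n\ge0}\,[e(nK)-e(q+nK)],&z\le q-v,\\ \sum_{n\ge1}\,[e(q-nK)-e(-nK)],&z>q-v.\end{cases}$$
Each $e(y)$ appearing here is at most $\exp(-2|y|(|y|-K)/(\theta h))$ on its range of $z$. We may thus integrate term by term, and the resulting series converges uniformly in $q$. Completing the square gives $E[e(y);z\le q-v]=G_+(y)$ and $E[e(y);z>q-v]=G_-(y)$. ■

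As $K\to\infty$ with $q$ and $v$ fixed, only $G_+(0)-G_+(q)$ remains in (5.1). This is formula (5.3) of [1].
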